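# Local Search for the Minimum Maximal Flow Problem: Exponential Runs under Every Pivot Rule and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D.C. algorithms of Yamamoto and Zenke for the minimum maximal flow problem rely on a local search, which moves between adjacent maximal vertices while the flow value strictly decreases. We construct acyclic networks with $n$ arcs and capacities of $O(n)$ bits, and a starting vertex from which the search makes $2^{\Omega(n)}$ moves under every pivot rule. For capacities written in binary, we prove that deciding whether the search from a given vertex ends at an optimal solution is PSPACE-complete, even when it never has a choice of moves. We also prove the conjecture of Yamamoto and Zenke that their vertex oracle problem is NP-complete. This holds even for cones generated by subdividing at valid answers of the oracle. For such cones the problem is polynomially solvable when all capacities are one.

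## 1. Introduction

Take a directed network with source $s$, sink $t$, $m$ further nodes and $n$ arcs, and let $\boldsymbol c$ be its vector of positive integer capacities. With $A$ the incidence matrix of the $m$ inner nodes, the feasible flows form the polytope
$$X=\{\,\boldsymbol x\in\mathbb R^n\mid A\boldsymbol x=\boldsymbol 0,\ \boldsymbol 0\le \boldsymbol x\le \boldsymbol c\,\}.$$
We write $X_V$ for its vertex set and $\boldsymbol{dx}$ for the flow value, that is, the net flow out of $s$. A flow $\boldsymbol x\in X$ is *maximal* if no other $\boldsymbol y\in X$ satisfies $\boldsymbol y\ge\boldsymbol x$. With $X_M$ the set of maximal flows, the *minimum maximal flow problem* is
$$(mmF)\qquad \min\ \boldsymbol{dx}\quad\text{s.t.}\quad \boldsymbol x\in X_M .$$

This NP-hard problem was introduced by Shi-Yamamoto [11]. It is a case of linear optimization over an efficient set, where local search on efficient vertices goes back to Philip [7]. Gotoh-Thoai-Yamamoto [5] and Shigeno-Takahashi-Yamamoto [12] combine local and global techniques for $(mmF)$. Yamamoto-Zenke [14] propose a cut-and-split method and an outer approximation method, both of which begin with a local search. They show that the second method is finite. The first is finite given an oracle that finds a vertex of $X$ beyond a concavity cut, and they conjecture that the existence of such a vertex is NP-complete to decide.

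The closest lower bounds concern flows with costs. Zadeh [15] gave networks on which the simplex method takes exponentially many steps, and Ruhe [9] used them to obtain exponentially many efficient vertices for two cost criteria. Disser-Skutella [2] simplified Zadeh's networks and proved NP-hardness of predicting the network simplex method under Dantzig's rule. The simplex lower bounds depend on the rule, since Orlin [6] gave a polynomial one. For general linear programs, PSPACE-completeness is known for particular rules (Adler-Papadimitriou-Rubinstein [1], Fearnley-Savani [3]). Results valid for all rules are known for discrete problems such as weighted maximum cut (Schäffer-Yannakakis [10]). Prokopyev-Ralphs [8] prove NP-hardness of finding a local optimum of a general bilevel linear program. None of these results covers $(mmF)$, which has no costs or weights to choose.

Our aim is to determine how far the finiteness results of [14] can be strengthened. We prove the following.

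1. On acyclic networks with $28k+16$ arcs and capacities of $O(k)$ bits, the local search from a suitable vertex makes at least $2^k$ moves under every pivot rule (Theorem 4.3). Its worst case is therefore $2^{\Theta(n)}$.
2. For binary capacities, deciding whether the search from a given vertex reaches an optimal solution is PSPACE-complete (Theorem 4.6). The decision version of $(mmF)$ is in NP. So unless NP = PSPACE, predicting the local search is harder than solving the problem globally.
3. The vertex oracle problem is NP-complete, even for cones obtained by subdividing at valid answers of the oracle (Theorem 5.1). For these cones it is polynomially solvable when all capacities are one (Theorem 5.2).

Section 2 reviews the local search, Section 3 constructs the networks, and Section 4 proves the lower bounds. Section 5 treats the oracle, and the last section lists what remains open.

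Throughout, $\boldsymbol e$ is the row vector of ones and $\boldsymbol e_h$ is a unit vector. An arc $h$ is *empty* if $x_h=0$, *saturated* if $x_h=c_h$, and *free* otherwise. A path may use arcs in either direction unless it is called directed. For a simple path $P$, the vector $\chi(P)$ is $+1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. We write $\Gamma$ for the graph obtained from the network by identifying $s$ and $t$.

## 2. Local Search over the Maximal Flows

In Sections 2–4 all networks are acyclic, no arc enters $s$, and no arc leaves $t$. We use two standard facts.

**(F1)** A feasible flow is maximal if and only if every directed $s$-$t$ path contains a saturated arc. This follows by decomposing $\boldsymbol y-\boldsymbol x\ge\boldsymbol 0$ into directed paths.

**(F2)** The directions of the smallest face of $X$ containing $\boldsymbol x$ are the circulations in $\Gamma$ supported on the free arcs.

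By (F2), $\boldsymbol x$ is a vertex if and only if its free arcs form a forest in $\Gamma$. It is *nondegenerate* if they form a spanning tree. If $[\boldsymbol x,\boldsymbol x']$ is an edge and $\boldsymbol{dx}'<\boldsymbol{dx}$, then
$$\boldsymbol x'=\boldsymbol x-\theta\chi(P)\quad\text{for some }\theta>0\text{ and some simple }s\text{-}t\text{ path }P. \tag{2.1}$$
Moreover, $P$ is the only cycle of free arcs in $\Gamma$ at the interior points of that edge.

For $\boldsymbol v\in X_M\cap X_V$, let $N_M(\boldsymbol v)$ be the set of maximal vertices adjacent to $\boldsymbol v$ in $X$. We study the following procedure.

/\*\* LS($\boldsymbol v$) procedure \*\*/

⟨1⟩ (termination) If no $\boldsymbol v'\in N_M(\boldsymbol v)$ has $\boldsymbol{dv}'<\boldsymbol{dv}$, stop.

⟨2⟩ (move) Replace $\boldsymbol v$ by such a vertex $\boldsymbol v'$ and go to ⟨1⟩.

A *pivot rule* makes the choice in ⟨2⟩; in [14] a best neighbor is chosen. A *run* is the complete sequence of vertices visited under some rule. At a nondegenerate vertex there are $n-m$ neighbors, so one iteration takes polynomial time.

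A vertex is determined by its empty and saturated arcs, so a run has at most $3^n$ moves. Vertices are integral, so a run from $\boldsymbol v$ also has at most $\boldsymbol{dv}$ moves. Long runs therefore require large capacities.

In [14] the initial vertex can be obtained by maximizing a positive weighted sum of the arc flows. The next lemma lets us assume equal weights.

**Lemma 2.1.** *Suppose that directed paths have at most seven arcs, and let $\boldsymbol v\in X_M\cap X_V$. Each arc can be replaced by a directed path of at most $29$ arcs of the same capacity so that $\boldsymbol v$ becomes the unique maximizer of $\boldsymbol{ex}$. This preserves flow values, maximality and adjacency.*

*Proof:* By (F1), the arcs unsaturated at $\boldsymbol v$ contain no directed cycle of $\Gamma$. Directed paths in $\Gamma$ have at most $14$ arcs. Let $\pi(w)\in[0,28]$ be twice the greatest length of a directed path of unsaturated arcs ending at the node $w$ of $\Gamma$. For $h=(w,w')$ put $\pi_h=\pi(w')-\pi(w)$, which is at least $2$ when $h$ is unsaturated.

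Let $\lambda_h$ be $\pi_h$, $1$ or $29$ according as $h$ is free, empty or saturated at $\boldsymbol v$. Every $\boldsymbol x\in X$ is a circulation in $\Gamma$, so
$$\sum_h\lambda_hx_h=\sum_h(\lambda_h-\pi_h)x_h.$$
The coefficients on the right are zero on free arcs, negative on empty arcs and positive on saturated arcs. Hence $\boldsymbol v$ is the unique maximizer. Replacing each $h$ by $\lambda_h$ arcs gives a linear bijection of flow polytopes with the required properties. □

## 3. Construction of the Networks

### 3.1. Flows with Conflicts.

Let $D=(J,F)$ be a directed graph without loops, whose nodes we call *junctions*. For $\boldsymbol z\in\mathbb R^F$, let $\operatorname{div}\boldsymbol z(w)$ be the outflow minus the inflow at $w$.

Let $\mathcal C$ be a set of ordered pairs of arcs, called *conflicts*. We require that the set $F_1$ of first members and the set $F_2$ of second members be disjoint. A vector $\boldsymbol z\ge\boldsymbol 0$ is *conflict-free* if $z_az_{a'}=0$ for all $(a,a')\in\mathcal C$.

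Given $\boldsymbol b\in\mathbb Z^J$ and an integer $M>\max_w|b_w|$, we build a network. Besides $s$ and $t$, it has nodes $s_w,t_w$ for $w\in J$ and $a^-,a^+$ for $a\in F$. Its arcs are listed below, where $\deg^+$ and $\deg^-$ are the out-degree and in-degree in $D$.

| Type | Arcs | Capacity |
|---|---|---|
| fixed | $(s,s_w)$ | $M(\deg^+w+1)$ |
| fixed | $(t_w,t)$ | $M(\deg^-w+1)+b_w$ |
| valve | $(a^-,a^+)$ | $M$ |
| wire | $(s_w,t_w)$; $(s_w,a^-)$ and $(a^+,t_{w'})$ for $a=(w,w')$ | large |
| guard | $(s,t_w)$ and $(s_w,t)$; $(s,a^-)$ for $a\in F_1$; $(a^+,t)$ for $a\in F_2$ | large |
| link | $(a^+,a'^-)$ for $(a,a')\in\mathcal C$ | large |

Here "large" is one more than the total capacity of the fixed arcs and valves. Since $F_1\cap F_2=\emptyset$, the network is acyclic and its directed paths have at most seven arcs. Every directed $s$-$t$ path contains a fixed arc or a valve, so wires, guards and links are never saturated.

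The *cluster* of $w$ consists of $s_w$, $t_w$, the nodes $a^-$ of arcs leaving $w$, and the nodes $a^+$ of arcs entering $w$. The wires form a spanning tree of each cluster. When the clusters are contracted, the valves form a copy of $D$.

For $\boldsymbol x\in X$, let $\boldsymbol z(\boldsymbol x)\in\mathbb R^F_+$ be the vector of unused valve capacities. Let $\phi^*$ be the total capacity of the arcs $(s,s_w)$.

**Lemma 3.1.** *Let $\boldsymbol x\in X$ and $\boldsymbol z=\boldsymbol z(\boldsymbol x)$.*

*(i) The flow $\boldsymbol x$ is maximal if and only if all fixed arcs are saturated and $\boldsymbol z$ is conflict-free. In that case $\boldsymbol{dx}\ge\phi^*$.*

*(ii) Suppose that all fixed arcs are saturated and all links between different clusters are empty. Let $\mathrm{in}_w$ and $\mathrm{out}_w$ be the total flows on the guards entering and leaving the cluster of $w$. Then*
$$\operatorname{div}\boldsymbol z(w)=b_w-\mathrm{in}_w+\mathrm{out}_w .$$

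*Proof:* (i) By (F1), the paths $s,s_w,t$ and $s,t_w,t$ force a maximal flow to saturate the fixed arcs. This gives $\boldsymbol{dx}\ge\phi^*$. A directed $s$-$t$ path without fixed arcs visits no $s_w$ and no $t_w$. These paths are therefore exactly $s,a^-,a^+,a'^-,a'^+,t$ with $(a,a')\in\mathcal C$. Such a path has a saturated arc if and only if $z_az_{a'}=0$.

(ii) Conservation for the cluster of $w$ reads
$$M(\deg^+w+1)+\mathrm{in}_w+\sum_{a\text{ enters }w}(M-z_a)=M(\deg^-w+1)+b_w+\mathrm{out}_w+\sum_{a\text{ leaves }w}(M-z_a),$$
and the terms in $M$ cancel. □

### 3.2. The Oscillator.

Fix integers $k\ge4$ and $L\ge3$. An *oscillator* has junctions $u_0,\dots,u_k$ and $v_0,\dots,v_k$. Its arcs are divided into the following *groups*.

- For $1\le i\le k$ and $w\in\{u_i,v_i\}$, the *switch* at $w$ consists of $(v_{i-1},w)$ and $(w,u_{i-1})$. These arcs, in this order, form a conflict.
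- The *load* consists of a *return arc* $(v_0,u_0)$ and one or more parallel *label arcs* $(u_0,v_0)$.

The recursive shape is that of the counting gadgets of Zadeh [15] and Disser-Skutella [2]. Separating the two changes at each level by a small offset, as we do below, also appears in [2]. Here conflicts take over the role that costs play there.

The *signal* of the switch at $w$ is $z_{(w,u_{i-1})}-z_{(v_{i-1},w)}$. The signal of the load is the sum of $\boldsymbol z$ on the label arcs minus its value on the return arc. A vector $\boldsymbol z\ge\boldsymbol 0$ is *pure* if each group has at most one positive arc. A pure vector is determined by its signals, apart from the choice of a label arc when the load signal is positive.

For $L\le\sigma\le(2^{k+1}-1)L$ define
$$f_k=\sigma-2^kL,\qquad f_{i-1}=\max\{|f_i|,1\}-2^{i-1}L\quad(i=k,\dots,1). \tag{3.1}$$
The *prescribed signals* are $f_i-1$ for the switch at $u_i$, $-f_i-1$ for the switch at $v_i$, and $f_0$ for the load. All are 1-Lipschitz functions of $\sigma$.

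**Lemma 3.2.** *(i) A pure vector with the prescribed signals has divergence $f_k-1$ at $u_k$ and $-f_k-1$ at $v_k$. At all other junctions its divergence is independent of $\sigma$.*

*(ii) If $\boldsymbol z\ge\boldsymbol 0$ has this divergence and each switch has at most one positive arc, then $\boldsymbol z$ has the prescribed signals.*

*Proof:* (i) The divergences at $u_k$ and $v_k$ are the signals of their switches. The two switches of level $i$ bring
$$\max\{|f_i|,1\}-1=f_{i-1}+2^{i-1}L-1$$
into $u_{i-1}$, and take $f_{i-1}+2^{i-1}L+1$ out of $v_{i-1}$. Up to constants, the remaining arcs contribute $f_{i-1}$ to the divergence at $u_{i-1}$ and $-f_{i-1}$ at $v_{i-1}$. So $f_{i-1}$ cancels at both junctions.

(ii) Use descending induction on $i$. The divergences at $u_i,v_i$ and the arcs of level $i+1$, if any, determine the signals of level $i$. For $i\ge1$ these signals determine the arcs of level $i$. □

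**Lemma 3.3.** *(i) The prescribed load signal vanishes exactly at the odd multiples of $L$. It is positive exactly when $\operatorname{dist}(\sigma,4L\mathbb Z)<L$.*

*(ii) Some prescribed switch signal vanishes if and only if $\sigma$ differs by $1$ from an even multiple of $L$.*

*(iii) At each of these values exactly one signal vanishes, and it is locally affine with slope $\pm1$. Between consecutive such values all signals are affine.*

*Proof:* Let $\Delta_i$ be the distance from $\sigma$ to the nearest odd multiple of $2^iL$. Then $\Delta_{i-1}=|\Delta_i-2^{i-1}L|$. We claim that
$$|f_i|=\min\{\Delta_i,\,2^iL-1\}.$$
This holds for $i=k$. If it holds for $i\ge 1$, then (3.1) shows that
$$f_{i-1}\text{ is }\Delta_i-2^{i-1}L\text{ truncated to }[\,1-2^{i-1}L,\ 2^{i-1}L-1\,], \tag{3.2}$$
which gives the claim for $i-1$.

Thus $f_0=0$ if and only if $\Delta_0=0$, and $f_0>0$ if and only if $\Delta_1>L$. This proves (i).

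One of the two signals of level $i\ge1$ vanishes if and only if $\Delta_i=1$. Each even multiple of $L$ in $(0,2^{k+1}L)$ is an odd multiple of $2^iL$ for exactly one $i\in\{1,\dots,k\}$. Since $L\ge3$, this proves (ii) and shows that no two signals vanish together.

If $i<k$ and $|f_i|\le1$, then by (3.2) $f_i$ locally equals $\Delta_{i+1}-2^iL$, with $0<\Delta_{i+1}<2^{i+1}L$. So $f_i$ is locally affine with slope $\pm1$, as is $f_k$ everywhere. Finally, by (3.1), $f_{i-1}$ is affine on any open interval where $f_i$ is affine and avoids $\pm1$. □

### 3.3. Chains of Oscillators.

Take oscillators $O_0,\dots,O_N$ with the same $k$ and with $L=3(N+1)$. Identify $v_k$ of $O_{p-1}$ with $u_k$ of $O_p$ for each $p\ge1$. Call the resulting graph $D$ and its two ends $u^*$ and $v^*$.

Besides the switch conflicts, we allow conflicts between label arcs. The first member must lie in some $O_p$ and the second in some $O_{p'}$ with $p<p'$, and we still require $F_1\cap F_2=\emptyset$.

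Give $O_p$ a *row* $r_p\in\{0,1,2,3\}$, with $r_0=0$. Put $T=(2^k+1)L$. At *time* $\tau\in[2L,T]$ the oscillator $O_p$ has parameter
$$\sigma=\tau-3p+(7-r_p)L ,$$
which is in the allowed range because $k\ge4$. A *state at time $\tau$* is a pure vector on $D$ having all the prescribed signals. An *event* is a time at which a prescribed signal vanishes.

By Lemma 3.3, the events of $O_p$ are the times in $[2L,T]$ of the form
$$jL+3p\quad(j\equiv r_p \bmod 2),\qquad jL+3p\pm1\quad(j\not\equiv r_p\bmod 2). \tag{3.3}$$
No two oscillators share an event. The time $2L$ is an event and $T$ is not. The load signal of $O_p$ is positive exactly at the times in the intervals
$$\bigl(jL+3p,\ (j+2)L+3p\bigr),\qquad j\equiv r_p \bmod 4. \tag{3.4}$$
We call this interval *phase $j$* of $O_p$.

By Lemma 3.2(i), all states at time $\tau$ have the same divergence $\boldsymbol\beta(\tau)$. The variable terms cancel at the shared junctions, so
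$$\boldsymbol\beta(\tau)=\boldsymbol\beta(T)-(T-\tau)(\boldsymbol e_{u^*}-\boldsymbol e_{v^*}).$$
Lemma 3.2(ii) extends to the chain. Indeed, the divergences contributed by one oscillator sum to zero, so the total divergence determines the contributions of $O_0,O_1,\dots$ in turn.

Build the network of Section 3.1 with
$$\boldsymbol b=\boldsymbol\beta(T)-\boldsymbol e_{v^*},\qquad M=2^{k+3}L.$$
A state has entries at most $2^kL$ and at most four positive arcs at each junction, so $M>\max_w|b_w|$.

Call $(s,t_{u^*})$ and $(s_{v^*},t)$ the *main guards*. Suppose that $\boldsymbol x$ satisfies the hypothesis of Lemma 3.1(ii), that all other guards are empty, and that $(s,t_{u^*})$ carries $T-\tau$. Summing that lemma over all junctions shows that $(s_{v^*},t)$ carries $T-\tau+1$. Hence
$$\boldsymbol{dx}=\phi^*+T-\tau,\qquad \operatorname{div}\boldsymbol z(\boldsymbol x)=\boldsymbol\beta(\tau). \tag{3.5}$$

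Conversely, a state $\boldsymbol z$ at time $\tau$ comes from exactly one such flow with all links empty, which we denote by $\boldsymbol x[\tau,\boldsymbol z]$. In it, the valve of $a$ and its two wires carry $M-z_a$. The wire $(s_w,t_w)$ carries $M+\sum_{a\text{ leaves }w}z_a-\mathrm{out}_w$. Since $M>T+1$, all wires and valves carry positive flow.

## 4. Lower Bounds for the Local Search

### 4.1. Vertices and Moves.

**Lemma 4.1.** *Let $\boldsymbol z$ be a state at time $\tau$. If $\tau$ is an event or $\tau=T$, then $\boldsymbol x[\tau,\boldsymbol z]$ is a nondegenerate vertex. Otherwise it is an interior point of an edge.*

*Proof:* The wires are free and form a forest, so we may contract them. The remaining free arcs are the support of $\boldsymbol z$, the main guard at $v^*$ and, if $\tau<T$, the main guard at $u^*$.

If $\tau$ is not an event, every group has exactly one positive arc. These arcs form a spanning tree of $D$: the load joins $u_0$ to $v_0$, and each switch attaches its junction to the level below. The free arcs thus contain exactly one cycle if $\tau<T$, and form a spanning tree if $\tau=T$.

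If $\tau$ is an event, take a state $\boldsymbol z'$ at a slightly later time that keeps the label arcs used by $\boldsymbol z$. Its support is a spanning tree consisting of the support of $\boldsymbol z$ and one more arc $a$. The difference $\boldsymbol z'-\boldsymbol z$ is a signed flow from $u^*$ to $v^*$ in this tree, and it is nonzero on $a$. So deleting $a$ separates $u^*$ from $v^*$. The two main guards complete the resulting forest to a spanning tree. □

The next lemma shows that the search can neither leave the states nor jump over an event.

**Lemma 4.2.** *Let $\boldsymbol z$ be a conflict-free state at an event $\tau$. Let $\tau'$ be the next event, or $T$ if there is none. The moves from $\boldsymbol x=\boldsymbol x[\tau,\boldsymbol z]$ lead exactly to the flows $\boldsymbol x[\tau',\boldsymbol z']$ such that*

- *$\boldsymbol z'$ is a conflict-free state at time $\tau'$, and*
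- *$\boldsymbol z$ and $\boldsymbol z'$ use the same label arc in each load whose signal is positive at both times.*

*Proof:* Let $\boldsymbol z'$ be as stated. The signals are affine and do not change sign between $\tau$ and $\tau'$, so the segment from $\boldsymbol z$ to $\boldsymbol z'$ consists of states. By Lemma 4.1 it gives an edge of $X$. By Lemma 3.1 and (3.5), this edge is a move.

Conversely, let $\boldsymbol x'=\boldsymbol x-\theta\chi(P)$ be a move, as in (2.1). Both flows are maximal, so $P$ contains no fixed arc. The first and last arcs of $P$ lose flow, and hence are the main guards. Since $P$ is simple, it contains no other guard. Also $\theta\le T-\tau$.

We next show that $P$ contains no link. At the interior points of the edge all wires are free, and $P$ is the only cycle of free arcs. Hence $P$ remains simple when the clusters are contracted, and it uses no link within a cluster. This excludes the links of the switch conflicts.

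Any other link is empty at $\boldsymbol x$, so $P$ can use it only backward. It then leads from an inner junction of some $O_{p'}$ to an inner junction of some $O_p$ with $p<p'$. But $P$ can pass from $O_0,\dots,O_p$ to the later oscillators only through the junction shared by $O_p$ and $O_{p+1}$. It would visit that junction both before and after the link, which is impossible.

Thus the valves of $P$ form a simple $u^*$-$v^*$ path $Q$ in $D$. For $0\le\lambda\le\theta$, the vector
$$\boldsymbol z^\lambda=\boldsymbol z(\boldsymbol x-\lambda\chi(P))=\boldsymbol z+\lambda\chi(Q)$$
has divergence $\boldsymbol\beta(\tau+\lambda)$. Its support is the same for all $0<\lambda<\theta$ and contains the supports at both ends.

We claim that $\boldsymbol z^\lambda$ is pure. Two positive arcs in a load would give a second cycle of free arcs. Suppose that both arcs of the switch at $w$ are positive. Since $\boldsymbol z^0$ and $\boldsymbol z^\theta$ are conflict-free, one of these arcs decreases along the edge and the other increases. However, one arc enters $w$ and the other leaves it. A simple path containing both uses both forward or both backward, a contradiction.

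By Lemma 3.2(ii), each $\boldsymbol z^\lambda$ is therefore a state. The support is constant for $0<\lambda<\theta$, so no event lies in $(\tau,\tau+\theta)$ and no label arc is exchanged. Since $\boldsymbol x'$ is a vertex, Lemma 4.1 gives $\tau+\theta=\tau'$. □

### 4.2. Exponential Runs.

Call any transition (2.1) between two maximal flows a *path step*. The flows need not be vertices, and $\theta$ is arbitrary. Every move of LS is a path step.

**Theorem 4.3.** *For each $k\ge4$ there are an acyclic network with $28k+16$ arcs and capacities $O(k2^k)$, and a vertex $\boldsymbol v\in X_M\cap X_V$, with the following properties. Directed paths have at most seven arcs, and:*

*(i) There is exactly one run from $\boldsymbol v$. It makes $3\cdot2^{k-1}-1$ moves, visits only nondegenerate vertices, and ends at an optimal solution.*

*(ii) Every sequence of path steps from $\boldsymbol v$ to an optimal solution has at least $2^k$ steps.*

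*Proof:* Take $N=0$ and one label arc. Then $D$ has $2k+2$ junctions, $4k+2$ arcs and $2k$ disjoint conflicts. The network has
$$5(2k+2)+3(4k+2)+3\cdot2k=28k+16$$
arcs. At each time there is exactly one state, and it is conflict-free. Let $\boldsymbol v$ be the corresponding flow at time $2L$. The flow at time $T$ has value $\phi^*$ and is optimal by Lemma 3.1.

(i) By (3.3), the interval $(2L,T)$ contains $2^{k-1}-1$ load events and $2^k-1$ switch events. By Lemmas 4.1 and 4.2, the run visits all of them in order and ends at time $T$.

(ii) A path step increases no arc at $s$ or $t$, so all guards except the main ones stay empty. All links lie within clusters. Hence (3.5) holds for each flow of the sequence and along the segments joining consecutive flows. By Lemma 3.2(ii), each flow of the sequence has the prescribed signals.

Consider a step from time $\tau$ to $\tau+\theta$. Each entry of $\boldsymbol z$ changes by $0$ or $\pm\theta$. If a switch signal were positive at one end and negative at the other, one of its arcs would gain $\theta$ and the other would lose $\theta$. The signal would change by $2\theta$, although it is 1-Lipschitz.

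So each switch has at most one positive arc along the whole segment. By Lemma 3.2(ii), the signals along the segment are the prescribed ones, and no switch signal changes sign. Thus no switch event lies in $(\tau,\tau+\theta)$. The sequence must stop at all $2^k-1$ switch events before reaching $T$. □

Lemma 2.1 now gives the following.

**Corollary 4.4.** *There are acyclic networks with $n$ arcs and capacities of $O(n)$ bits on which both algorithms of [14], started at the maximizer of $\boldsymbol{ex}$, make $2^{\Omega(n)}$ moves in their initialization step. This remains true under every pivot rule.*

### 4.3. PSPACE-Completeness.

Let $\Sigma$ be a finite alphabet and $\psi:\Sigma^2\to\Sigma$ a partial map with $\psi(\square,\square)=\square$ for some symbol $\square$. From a cyclic word $\xi^0\in\Sigma^{\mathbb Z_\ell}$ with $\ell\ge2$, define
$$\xi^{j+1}_i=\psi(\xi^j_i,\xi^j_{i+1}).$$
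The word $\xi^{j+1}$ is *defined* if all its entries are. The following is a standard simulation of Turing machines by cellular automata; compare Smith [13].

**Lemma 4.5.** *Given $\psi$ and $\xi^0$ for which $\xi^1$ and $\xi^2$ are defined, it is PSPACE-hard to decide whether $\xi^j$ is defined for all $j$.*

*Proof:* See Appendix. □

**Theorem 4.6.** *Given an acyclic network with capacities in binary and $\boldsymbol v\in X_M\cap X_V$, it is PSPACE-complete to decide whether some run from $\boldsymbol v$ ends at an optimal solution. Hardness holds even when all of the following are true: directed paths have at most seven arcs, there is only one run from $\boldsymbol v$, its vertices are nondegenerate, and an optimal solution is part of the input.*

*Proof:* A run can be guessed one move at a time, and optimality can be checked by enumerating vertices. Both take polynomial space, so the problem is in NPSPACE = PSPACE. For hardness we reduce from Lemma 4.5.

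(construction) Choose the least $k\ge4$ with $2^k\ge|\Sigma|^\ell$. If $\xi^{2^k}$ is defined, some word repeats, and so all $\xi^j$ are defined.

Take $N=4\ell$. The oscillator $O_0$ has one label arc, which is in no conflict. The others are named $O(r,i)$ for $r\in\mathbb Z_4$ and $i\in\mathbb Z_\ell$, where $r$ is the row. Number them from $1$ to $N$ so that those in even rows come first. Each has one label arc for every pair in the domain of $\psi$.

The label $(\alpha,\gamma)$ of $O(r+1,i)$ conflicts with

- each label $(\alpha',\gamma')$ of $O(r,i)$ with $\psi(\alpha',\gamma')\ne\alpha$, and
- each label $(\alpha',\gamma')$ of $O(r,i+1)$ with $\psi(\alpha',\gamma')\ne\gamma$.

In each conflict the arc in the even row is the first member. The requirements of Section 3.3 are then met, and the network is built in polynomial time.

The state at time $T$ that uses $(\square,\square)$ in every $O(r,i)$ with positive load signal is conflict-free. Its flow has value $\phi^*$ and is an optimal solution.

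(intended labels) The *intended label* of $O(r,i)$ in phase $j$ is $(\xi^j_i,\xi^j_{i+1})$. By (3.4), phase $j$ lies in $(jL,(j+3)L)$. So if phase $j$ in row $r$ overlaps phase $j'$ in row $r+1$, then $j'=j+1$. By the definition of $\xi^{j+1}$, every state using only intended labels is conflict-free.

At time $2L$, the phases in progress are the phases $0$ of row $0$ and the phases $1$ of row $1$ of the oscillators $O(r,i)$. Their intended labels exist because $\xi^1$ and $\xi^2$ are defined. Let $\boldsymbol v$ be the flow of this state.

(simulation) Suppose that the run has used only intended labels and has reached the event $\tau$. If no phase of an $O(r,i)$ begins at $\tau$, Lemma 4.2 allows exactly one move, and it keeps the intended labels.

Suppose instead that phase $j\ge2$ of $O(r,i)$ begins at $\tau$, so that $jL+3\le\tau\le(j+1)L-3$. All phases $j-1$ have already begun with their intended labels, and hence $\xi^j$ is defined.

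The oscillator $O_0$ has an event at $(j+1)L-1$ or at $(j+1)L$. So the next event $\tau'$ is at most $(j+1)L$. At $\tau'$ the new phase is in progress. So are the phases $j-1$ of $O(r-1,i)$ and $O(r-1,i+1)$, which last at least until $(j+1)L+3$. Their labels conflict with every label of $O(r,i)$ other than $(\xi^j_i,\xi^j_{i+1})$.

If this pair is in the domain of $\psi$, Lemma 4.2 gives exactly one move, and it uses the intended label. Otherwise there is no move, and the run ends at the value $\phi^*+T-\tau>\phi^*$.

The run is therefore unique, and its vertices are nondegenerate by Lemma 4.1. The phases of the $O(r,i)$ that begin in $(2L,T)$ are those with $2\le j\le2^k$. So the run reaches $\phi^*$ if and only if $\xi^{2^k+1}$ is defined, that is, if and only if all $\xi^j$ are defined. □

**Remark 4.7.** Every edge used by the runs in Theorems 4.3 and 4.6 consists of flows of conflict-free states, and so lies in $X_M$. Both theorems therefore also hold for the local search restricted to efficient edges.

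## 5. The Vertex Oracle

In this section the network need not be acyclic, and we assume $X\ne\{\boldsymbol 0\}$. The extended gap function of [14] is the concave function
$$\bar g(\boldsymbol x)=\max_{\boldsymbol y\in X}\Bigl(\boldsymbol{ey}-n\sum_h\max\{x_h-y_h,0\}\Bigr)-\boldsymbol{ex}.$$
For nonzero $\boldsymbol r\ge\boldsymbol 0$ put $\rho(\boldsymbol r)=\max\{\rho\mid\bar g(\rho\boldsymbol r)\ge0\}$. This is positive and computable by linear programming, and it is at least $1$ when $\boldsymbol r\in X$.

For a cone $K\subseteq\mathbb R^n_+$ with linearly independent generators $\boldsymbol r^1,\dots,\boldsymbol r^n$, the concavity cut is given by
$$l_K\Bigl(\sum_i\mu_i\boldsymbol r^i\Bigr)=\sum_i\frac{\mu_i}{\rho(\boldsymbol r^i)}-1. \tag{5.1}$$
The *vertex oracle problem* of [14, Section 4.3] asks whether some $\boldsymbol\omega\in X_V\cap K$ has $l_K(\boldsymbol\omega)>0$.

Subdividing $K$ at such a vertex produces the cones in which $\boldsymbol\omega$ replaces one generator that has a positive coefficient in $\boldsymbol\omega$. We call a cone *admissible* if it arises from $\mathbb R^n_+$ by a sequence of these operations, and we take the sequence as part of the input. The cut-and-split method equipped with the oracle meets only admissible cones.

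**Theorem 5.1.** *The vertex oracle problem is NP-complete. This holds even for admissible cones in acyclic networks with capacities at most $n$.*

*Proof:* The vertex itself is a certificate, so the problem is in NP. We reduce from exact cover by 3-sets with each element in at most three triples, which is NP-complete [4, Problem SP2]. Let the ground set $B_0$ have $3\kappa$ elements, where $\kappa\ge3$. There are then $q\le3\kappa$ triples.

(network) Put $p=12(\kappa-1)\ge3\kappa+q$. The network consists of a directed path from $s$ with $p-1$ *trunk* arcs of capacity $p$, followed by $p$ parallel unit arcs into $t$. Thus $n=2p-1$.

The vertices of $X$ are the flows $\boldsymbol\omega(B)$ that saturate a subset $B$ of the unit arcs and leave the others empty. Since $\boldsymbol c\in X$,
$$\bar g(\boldsymbol x)=p^2-\boldsymbol{ex}-n\sum_h\max\{x_h-c_h,0\}. \tag{5.2}$$
Regard $B_0$ as a set of unit arcs. Give the $j$th triple a private unit arc outside $B_0$, called its *tag*, and let $B_j$ be the triple together with its tag.

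(cone) Start from $\mathbb R^n_+$. For $j=1,\dots,q$, replace the unit vector of the $j$th tag by $\boldsymbol\omega(B_j)$. Then replace the unit vector of the first trunk arc by $\boldsymbol\omega(B_0)$. Call the result $K$.

At each step, all unit vectors in the support of the new vertex are still generators. By (5.2), $\rho(\boldsymbol e_h)=(3p-1)/2$ for a trunk arc $h$. Each new vertex is at least $4$ on every trunk arc, so its value in (5.1) is at least
$$\frac{8(p-1)}{3p-1}-1>0.$$
Hence $K$ is admissible.

(equivalence) A vertex in $K$ has the form
$$\boldsymbol\omega(B)=\sum_{j=0}^q\mu_j\boldsymbol\omega(B_j)+\boldsymbol y,$$
where $\mu_j\ge0$, and $\boldsymbol y\ge\boldsymbol 0$ vanishes on the first trunk arc. Since $A\boldsymbol y=\boldsymbol 0$, we get $\boldsymbol y=\boldsymbol 0$. The tags show that $\mu_1,\dots,\mu_q\in\{0,1\}$, and any element of $B_0$ then shows that $\mu_0\in\{0,1\}$. So either $B=B_0$, or $B$ is a disjoint union of some of $B_1,\dots,B_q$. All these vertices do lie in $K$.

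We have $l_K(\boldsymbol\omega(B_0))\le0$ because $\rho(\boldsymbol\omega(B_0))\ge1$. For $j\ge1$ and $1\le\rho\le p/4$, formula (5.2) gives
$$\bar g(\rho\,\boldsymbol\omega(B_j))=p^2-4p\rho-4n(\rho-1).$$
The right side vanishes at
$$\rho^*=\frac{p^2+8p-4}{12p-4}=\frac p{12}+\frac{25p/3-4}{12p-4}\in(\kappa-1,\kappa).$$
This lies in $[1,p/4]$, so $\rho(\boldsymbol\omega(B_j))=\rho^*$. A disjoint union of $\kappa'$ of these sets has $l_K=\kappa'/\rho^*-1$, which is positive exactly when $\kappa'\ge\kappa$. Such a union exists if and only if there is an exact cover. □

The theorem concerns the oracle as a subroutine. It does not assert that the selection and stopping rules of [14] lead to this particular cone. The next result shows that capacities above one are needed, unless P = NP.

**Theorem 5.2.** *If all capacities are one, the vertex oracle problem for admissible cones can be solved in polynomial time, and a required vertex can be found whenever one exists.*

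*Proof:* The vertices of $X$ are its 0-1 points. We claim that the generators of an admissible cone form a basis of the lattice $\mathbb Z^n$, and that each is a unit vector or a vertex of $X$. This holds for $\mathbb R^n_+$. If it holds for $K$, every vertex in $K$ has nonnegative integer coefficients, so it is a sum of generators with disjoint supports. Replacing one summand by the sum preserves the claim.

For a nonzero 0-1 vector $\boldsymbol r$ we have $\bar g(2\boldsymbol r)\le n-n-2<0$, so $\rho(\boldsymbol r)<2$. Also $\rho(\boldsymbol r)\ge1$ when $\boldsymbol r\in X$. By (5.1), a vertex in $K$ has $l_K>0$ if and only if it is a sum of at least two generators.

Let $E_0$ be the set of arcs whose unit vectors are generators but are not in $X$. If $E_0$ contains a directed cycle of $\Gamma$, that cycle has at least two arcs, and its incidence vector is a required vertex.

Otherwise no nonzero flow is supported in $E_0$. Every vertex in $K$ is then a sum of generators belonging to $X$. A required vertex exists if and only if two of these generators have disjoint supports, in which case their sum is one. □

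## 6. Conclusion and Further Works

No pivot rule makes the local search of [14] polynomial from every starting vertex, and allowing arbitrary path steps does not shorten the route to the optimum in Theorem 4.3 below $2^k$ steps. The same construction, with several oscillators in series, lets the search carry out any polynomial-space computation. The vertex oracle problem is NP-complete as conjectured, although the cut-and-split method has a polynomial oracle on networks with unit capacities.

Our lower bounds for the local search use a specified starting vertex and the requirement that every move strictly decrease the flow value. They do not cover searches that also make moves of equal value. We also do not know whether finding some locally optimal vertex, by any method, is PLS-complete when all maximal vertices are nondegenerate.

## Appendix

**Proof of Lemma 4.5.** Take a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Modify it so that it always makes at least two steps, halts when it rejects, and idles forever when it accepts.

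Write a configuration as a cyclic word of even length $2\ell\ge4$ exceeding the space used, with the machine's state attached to the scanned cell. The next content of a cell is a function $\eta$ of that cell and its two neighbors. Let $\eta$ be undefined exactly when the middle cell carries the halting state.

Let $\Sigma$ be the set of pairs of cell contents, let $\square$ be the pair of blanks, and put
$$\psi\bigl((a_1,a_2),(a_3,a_4)\bigr)=\bigl(\eta(a_1,a_2,a_3),\ \eta(a_2,a_3,a_4)\bigr).$$
Let $\xi^0$ be the initial configuration grouped into pairs. By induction, $\xi^j$ is the configuration after $j$ steps, shifted cyclically by $j$ cells and grouped into pairs. Thus $\xi^1$ and $\xi^2$ are defined, and all $\xi^j$ are defined if and only if the machine accepts. □
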